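# Tight statistical upper bounds for nested risk: a dichotomy for policies with supermodular costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nested risk of a given policy in Stochastic Optimal Control (SOC). The data are stagewise independent, with finitely many ordered outcomes per stage, and the total cost of the policy is a supermodular function of the outcomes. In this setting we determine exactly which convex risk measures admit arbitrarily tight statistical upper bounds with effort polynomial in the horizon, whatever the state dimension. The criterion is supermodularity of the risk measure in the increments of its argument.

When the criterion holds, we construct two bounds. The first is valid for arbitrary approximations of the value functions, and has neither bias nor variance when they are exact. The second needs no approximations. For every fixed $\varepsilon>0$ it takes polynomial time, and its bias is at most $\varepsilon$ times the total sensitivity of the cost. When the criterion fails, exponentially many simulations are necessary at some fixed $\varepsilon$. Among law invariant coherent risk measures on equally likely outcomes, exactly the mixtures of Average Value-at-Risk measures meet the criterion.

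**Key Words:** stochastic optimal control, nested risk measures, statistical upper bounds, supermodularity, complexity.

**AMS subject classifications:** 90C15, 90C39, 90C60.

## 1 Introduction

In a risk-neutral multistage problem, the value of a policy is estimated by averaging its cost over simulated scenarios. The estimate is unbiased, and the required sample size does not depend on the state dimension. The usual stopping rule of Stochastic Dual Dynamic Programming (SDDP) rests on this fact. A nested risk functional has no such estimator, because the worst-case probabilities at each node depend on the whole subtree below it.

Several substitutes are available. Inner approximations [13] and dual SDDP [6] give deterministic upper bounds, whose cost grows quickly with the state dimension. Sampling from estimated worst-case probabilities is cheap, but can be optimistic [8]. Guigues, Shapiro and Cheng [9] obtained a valid statistical upper bound from one backward recursion per scenario. Their proof applies Jensen's inequality at every stage. As they point out, this leaves a gap in addition to the optimality gap, and further sampling does not remove it.

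We ask for which risk measures the gap can be removed at polynomial cost. Some structure of the cost is needed, since otherwise the problem is NP-hard for every nonlinear convex risk measure (Remark 5.1). We assume that the total cost of the policy is supermodular in the outcomes. This is the classical condition under which the worst *single* scenario can be found efficiently. Let $T$ be the horizon, and let $L$ be the sum over the stages of the sensitivities of the cost, defined in Section 2. The answer is given by one condition on the risk measure, called (S) below.

* Under (S), a forward pass with $O(T^2)$ evaluations of arbitrary approximate value functions gives a statistical upper bound with range $O(L)$. If the approximations are exact, every pass returns the nested risk exactly (Theorem 4.1).
* Under (S), a statistical upper bound with bias at most $\varepsilon L$ can be computed from simulations of the policy alone, with effort $(2T/\varepsilon)^{O(1/\varepsilon^2)}$ (Theorem 4.2).
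* If (S) fails, then for some $\varepsilon_0>0$ a valid bound with gap $\varepsilon_0L$ requires $e^{\Omega(T)}$ simulations. For explicitly given models this accuracy is NP-hard (Theorem 5.1).

Both algorithms are also polynomial in the number of outcomes per stage. The two families tested numerically in [9] lie on opposite sides of the dichotomy. Mixtures of the expectation and the Average Value-at-Risk satisfy (S). Nontrivial Kullback–Leibler balls on three or more equally likely outcomes do not.

The closest earlier results concern the entropic risk measure, for which the nested risk is a log-partition function. Hazan and Jaakkola [10] bounded such functions by maximizing randomly perturbed costs, and Shpakova and Bach [15] studied that bound in the supermodular case. Liu and Yin [11] recently approximated log-supermodular partition functions of $T$ Boolean variables in time $\exp(\widetilde O(T^{1/3}))$. They start from coarse estimates given by a concave relaxation on the scenario tree. Their accuracy in that case is much higher than ours. Our contribution is the treatment of all convex risk measures, together with the converse. Its main ingredient is Lemma 3.2, which replaces the perturbation law of [10] by one fitted to a chain of histories.

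We also use martingale penalties as in information relaxation [3, 5], and the greedy bound and extension of Edmonds [7] and Lovász [12] (see [2] for products of chains). Computing the iterates of a first-order method on a scenario tree only at the nodes where they are requested is an idea found in [19].

Section 2 describes the model. Section 3 introduces condition (S) and a variational formula. Section 4 constructs the bounds, and Section 5 proves that (S) is necessary. The Appendix treats optimization over a convex family of policies.

We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $[a]_+=\max\{a,0\}$. Vectors are ordered componentwise, with maximum $\vee$ and minimum $\wedge$. A function $h$ is *supermodular* if $h(a)+h(b)\le h(a\vee b)+h(a\wedge b)$, and *submodular* if $-h$ is supermodular. It is *separable* if it is a sum of functions of single coordinates.

## 2 Risk-averse Stochastic Optimal Control

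Consider an SOC model with states $x_t$, controls $u_t$ and stagewise independent data $\xi_1,\dots,\xi_T$. The outcomes of each $\xi_t$ are labelled by $\Xi=\{0,1,\dots,N\}$. Once a policy is fixed, its total cost is a function on $\Xi^T$:
$$
f(\xi)=\sum_{t=1}^Tc_t(x_t,u_t,\xi_t)+c_{T+1}(x_{T+1}).
$$
One evaluation of $f$ is one simulation of the policy on a prescribed scenario.

Each stage has a convex risk measure $\mathcal R_t:\mathbb R^\Xi\to\mathbb R$. That is, $\mathcal R_t$ is convex and monotone, and $\mathcal R_t(Z+a)=\mathcal R_t(Z)+a$ for constants $a$. We normalize $\mathcal R_t(0)=0$. The value functions of the policy, including past costs, and its nested risk are
$$
F_T=f,\qquad F_{t-1}(\xi_{[t-1]})=\mathcal R_t\big(F_t(\xi_{[t-1]},\cdot)\big),\qquad \mathfrak R(f)=F_0. \tag{2.1}
$$
A *statistical upper bound* is a random variable $\mathfrak v$ with $\mathbb E[\mathfrak v]\ge\mathfrak R(f)$. Its expectation also bounds the optimal value of the control problem. We make the following assumption.

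**(A)** The function $f$ is supermodular. Numbers $L_{tj}>0$ are known such that changing $\xi_t$ from $j-1$ to $j$ changes $f$ by at most $L_{tj}$ in absolute value.

Put $L_t=\sum_jL_{tj}$ and $L=\sum_tL_t$. When the $L_t$ are bounded, an error $\varepsilon L$ is an error $O(\varepsilon)$ per stage. We do not assume that $f$ is monotone.

**Example 2.1.** Let the dynamics and the policy be affine, with scalar additive noise. Suppose the cost is a sum of convex functions of scalar outputs, and each output responds with the same sign to all past noises. Then $f$ is supermodular, being a sum of convex functions of nondecreasing separable functions. Holding and backlog costs of a production plan, for many products driven by one demand factor with different lags, have this form. $\square$

**Example 2.2.** Let the closed loop be $x_{t+1}=[A_tx_t+b_t(\xi_t)]_+$, with $A_t$ entrywise nonnegative and $b_t$ nondecreasing, as in queueing models. Every state coordinate is then nondecreasing and supermodular in $\xi$. Hence $f$ is supermodular if it is a sum of nondecreasing convex functions of state coordinates and arbitrary functions of single $\xi_t$, such as revenues. $\square$

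We recall some facts about supermodular functions on a finite product of chains. Supermodularity can be checked two coordinates at a time, and it is preserved by maximization over a coordinate [17]. A supermodular function can be maximized with polynomially many evaluations and operations [14].

A *maximal chain* $C=\{\xi^0<\dots<\xi^m\}$ runs from the least to the greatest element, raising one coordinate by one level at each step. For a function $h$ on $C$, let $h^C$ be the unique separable function that agrees with $h$ on $C$. The greedy bound [7] states that
$$
h\le h^C\quad\text{if $h$ is supermodular.} \tag{2.2}
$$
Indeed, $\psi=h-h^C$ is supermodular and vanishes on $C$. The maximum of $\xi\wedge\xi^k$ and $\xi^{k-1}$ lies in $C$, so $\psi(\xi\wedge\xi^k)\le\psi(\xi\wedge\xi^{k-1})$. Thus $\psi(\xi)\le\psi(\xi^0)=0$.

## 3 Preliminaries on risk measures

In this section we omit the stage index when possible. Let $e_j\in\mathbb R^\Xi$ be the indicator of $\{i:i\ge j\}$, and let $DZ=(Z_j-Z_{j-1})_{j=1}^N$. Define
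$$
G(d)=\mathcal R\Big(\sum_{j=1}^Nd_je_j\Big),\qquad\text{so that}\qquad\mathcal R(Z)=Z_0+G(DZ). \tag{3.1}
$$
The function $G$ is convex. Monotonicity and translation equivariance of $\mathcal R$ show that its right partial derivatives satisfy
$$
1\ge\partial_1^+G\ge\dots\ge\partial_N^+G\ge0. \tag{3.2}
$$
Our criterion is the following.

**(S)** The function $G$ is supermodular on $\mathbb R^N$.

We call $\mathcal R$ *symmetric* if it is invariant under permutations of $\Xi$. For equally likely outcomes this is law invariance.

**Proposition 3.1.** *Every submodular convex risk measure satisfies (S). For symmetric convex risk measures the converse holds. A symmetric coherent risk measure satisfies (S) if and only if it is a mixture of the measures $\mathsf{AV@R}_\alpha$, $\alpha\in(0,1]$, taken under the uniform distribution.*

**Proof.** Let $j'<j$ and $a,b\ge0$. The vectors $X=ae_j$ and $Y=b(1-e_{j'})$ are nonnegative with disjoint supports. By translation equivariance, supermodularity of $G$ in the coordinates $j',j$ says that
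$$
\mathcal R(Z+X)+\mathcal R(Z+Y)\ge\mathcal R(Z)+\mathcal R(Z+X+Y)\quad\text{for all }Z.
$$
This follows from submodularity. Conversely, taking $j'=1$ and $j=N$ gives submodularity of $\mathcal R$ in the coordinates $0,N$; when $N=1$ the same inequality follows from convexity. Symmetry extends it to all pairs of coordinates.

Suppose that $\mathcal R$ is also coherent. For $d\ge0$, condition (S) gives $G(d)\ge\sum_jd_j\mathcal R(e_j)$, and sublinearity gives the reverse inequality. So $\mathcal R(Z)=\langle q,Z\rangle$ for all nondecreasing $Z$, with a fixed $q$. This $q$ is a gradient of the sublinear function $\mathcal R$. It is therefore a probability vector, and $\langle q,Z\rangle\le\mathcal R(Z)$ for all $Z$. By symmetry $q$ is nondecreasing. Thus $\mathcal R$ averages the order statistics with nondecreasing weights, which makes it a mixture of $\mathsf{AV@R}$ measures. Such mixtures are submodular by the next example. $\square$

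**Example 3.1.** An optimized certainty equivalent $\inf_a\{a+\mathbb E[\ell(Z-a)]\}$, with $\ell$ convex and nondecreasing, is submodular whenever it is finite [18, Theorem 6]. Hence $\mathsf{AV@R}_\alpha$, the entropic risk measure and their mixtures satisfy (S), for any probabilities. See [18] for a general study of submodular risk measures. $\square$

**Example 3.2.** Let $N\ge2$. Consider the worst-case expectation over a Kullback–Leibler ball around the uniform distribution, with radius in $(0,\ln(N+1))$. By strict convexity of the divergence, the ball has infinitely many extreme points. This risk measure is thus not polyhedral, and by Proposition 3.1 it violates (S). $\square$

We now derive a variational formula. A *table* is a vector $\theta=(\theta_1,\dots,\theta_N)$ of nondecreasing step functions on $(0,1]$. With $\omega$ uniform on $(0,1]$, define
$$
\Gamma(\theta)=\max_{p\in\mathbb R^N}\Big\{G(p)-\sum_j\mathbb E[p_j-\theta_j(\omega)]_+\Big\}. \tag{3.3}
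$$
As a function of $p_j$, the objective is nondecreasing below the values of $\theta_j$, convex between consecutive values, and nonincreasing above them. So the maximum is attained with each $p_j$ equal to a value of $\theta_j$. Under (S), computing $\Gamma$ is therefore a finite supermodular maximization. Note also that
$$
\Gamma(0)=0,\qquad|\Gamma(\theta)-\Gamma(\theta')|\le\sum_j\mathbb E|\theta_j(\omega)-\theta_j'(\omega)|. \tag{3.4}
$$

**Lemma 3.1.** *For every $Z\in\mathbb R^\Xi$ there is a step function $\iota:(0,1]\to\Xi$ such that, for every table $\theta$,*
$$
\mathcal R(Z)\le\Gamma(\theta)+\mathbb E\Big[Z_{\iota(\omega)}-\sum_{j\le\iota(\omega)}\theta_j(\omega)\Big]. \tag{3.5}
$$

**Proof.** A subgradient of $\mathcal R$ at $Z$ is a probability vector. Its tail sums $1\ge s_1\ge\dots\ge s_N\ge0$ form a subgradient of $G$ at $d=DZ$. In (3.3) take $p_j=\theta_j(s_j)$, where $\theta_j(0)$ means the least value of $\theta_j$. Then $\mathbb E[p_j-\theta_j(\omega)]_+=\int_0^{s_j}(p_j-\theta_j)$. Since $G(p)\ge G(d)+\langle s,p-d\rangle$, we get
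$$
\Gamma(\theta)\ge G(d)-\langle s,d\rangle+\sum_j\int_0^{s_j}\theta_j. \tag{3.6}
$$
For $\iota(\omega)=\#\{j:\omega\le s_j\}$, the expectation in (3.5) equals $Z_0+\langle s,d\rangle-\sum_j\int_0^{s_j}\theta_j$. Adding (3.6) completes the proof. $\square$

Under (S), a single table is exact along a whole chain.

**Lemma 3.2.** *Assume (S), and let $d^0\le\dots\le d^m$ in $\mathbb R^N$. With at most $mN+1$ evaluations of $G$ one can construct nondecreasing step functions $k_1\le\dots\le k_N$ from $(0,1]$ to $\{0,\dots,m\}$ such that the table $\theta_j(\omega)=d_j^{k_j(\omega)}$ satisfies*
$$
\Gamma(\theta)+\sum_j\mathbb E[d_j^k-\theta_j(\omega)]_+=G(d^k),\qquad k=0,\dots,m. \tag{3.7}
$$

**Proof.** By convexity and (S), each $\partial_j^+G$ is nondecreasing in all its arguments. Pass from $d^{k-1}$ to $d^k$ by raising the coordinates in the order $N,N-1,\dots,1$, and label these moves $(k,j)$. If move $(k,j)$ has positive length, let $\sigma_{kj}$ be the difference quotient of $G$ along it. Otherwise put $\sigma_{kj}=\max\{\sigma_{k-1,j},\sigma_{k,j+1}\}$, where $\sigma_{0j}=\sigma_{k,N+1}=0$. We claim that
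$$
\max\{\sigma_{k-1,j},\sigma_{k,j+1}\}\le\sigma_{kj}\le\partial_j^+G(\text{end point of move }(k,j)).
$$
By induction along the path and (3.2), the left side is at most $\partial_j^+G$ at the starting point of the move. A difference quotient lies between the right derivatives at the two ends, so the claim follows.

Define $k_j(\omega)=\#\{k\ge1:\sigma_{kj}<\omega\}$. By the claim, this is nondecreasing in $j$ as well as in $\omega$, and $\mathbb P(k_j(\omega)<k)=\sigma_{kj}$. Hence $g_j(a)=\mathbb E[a-\theta_j(\omega)]_+$ vanishes at $d_j^0$ and has slope $\sigma_{kj}$ on $(d_j^{k-1},d_j^k)$.

It follows that $G(d^0)+\sum_jg_j(p_j)$ agrees with $G(p)$ at every corner of the path. The distinct corners form a maximal chain of the grid $\prod_j\{d_j^0,\dots,d_j^m\}$. By (2.2), this separable function dominates $G$ on the grid. The maximum in (3.3) is attained on the grid, so $\Gamma(\theta)=G(d^0)$. This gives (3.7). $\square$

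From now on $\omega_1,\dots,\omega_T$ are independent and uniform on $(0,1]$. Random tables $\theta_1,\dots,\theta_T$ are *predictable* if $\theta_t$ is determined by $\omega_{[t-1]}$.

**Proposition 3.2.** *(i) There is a random scenario $\xi^*$, with $\xi_t^*$ determined by $\omega_{[t]}$, such that all bounded predictable tables satisfy*
$$
\mathfrak R(f)\le\mathbb E\Big[f(\xi^*)+\sum_t\Big(\Gamma_t(\theta_t)-\sum_{j\le\xi_t^*}\theta_{tj}(\omega_t)\Big)\Big]. \tag{3.8}
$$
*(ii) If (A) holds and every $\mathcal R_t$ satisfies (S), then every $F_t$ is supermodular, and $|D_jF_t(\xi,\cdot)|\le L_{tj}$ for $\xi\in\Xi^{t-1}$.*

**Proof.** For (i), apply Lemma 3.1 to $Z=F_t(\xi^*_{[t-1]},\cdot)$ and put $\xi_t^*=\iota(\omega_t)$. Take expectations in (3.5) and sum over $t$.

For (ii), the increment bounds pass from $f$ to $F_t$ because risk measures are nonexpansive in the maximum norm. Suppose that $F_t$ is supermodular, and let $\xi,\xi'\in\Xi^{t-1}$. Apply Lemma 3.2 to the chain $DF_t(\xi\wedge\xi',\cdot)\le DF_t(\xi\vee\xi',\cdot)$. The function
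$$
\zeta\mapsto\Gamma_t(\theta)+\mathbb E\max_i\Big\{F_t(\zeta,i)-\sum_{j\le i}\theta_j(\omega)\Big\}
$$
is supermodular, and it dominates $F_{t-1}$ by Lemma 3.1. The maximum is at most $F_t(\zeta,0)+\sum_j[D_jF_t(\zeta,\cdot)-\theta_j(\omega)]_+$. So by (3.7) the function equals $F_{t-1}$ at $\xi\wedge\xi'$ and at $\xi\vee\xi'$. The supermodular inequality for $F_{t-1}$ follows. $\square$

For the entropic risk measure, the preservation of supermodularity is a classical consequence of the four functions theorem [1].

## 4 Statistical upper bounds on the value of a policy

Throughout this section (A) holds and every $\mathcal R_t$ satisfies (S). We assume that values and subgradients of $\mathcal R_t$ can be computed, and we count evaluations and arithmetic operations.

### 4.1 A bound based on approximate value functions

Let $W_t:\Xi^t\to\mathbb R$ be arbitrary approximations of $F_t$. For instance, $W_t$ may be the cost incurred so far plus a cutting plane approximation of the cost-to-go. The following forward pass carries a chain of histories instead of a single history.

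**Algorithm 1.** Let $C_0$ consist of the empty history. For $t=1,\dots,T$, write $C_{t-1}=\{\xi^0<\dots<\xi^m\}$ and perform these steps.

1. Let $d_j^k$ be the projection of $\max_{l\le k}D_jW_t(\xi^l,\cdot)$ onto $[-L_{tj},L_{tj}]$.
2. Apply Lemma 3.2 to $d^0\le\dots\le d^m$, obtaining a table $\theta_t$. Draw $\omega_t$. Put $k_j=k_j(\omega_t)$, $k_0=0$, $k_{N+1}=m$ and $\vartheta_{tj}=\theta_{tj}(\omega_t)$.
3. Let $H_t$ be the separable function on $\Xi^{t-1}$ with
$$H_t(\xi^k)=\sum_j[d_j^k-\vartheta_{tj}]_+-G_t(d^k),\qquad k=0,\dots,m.$$
4. Put $C_t=\{(\xi^k,i):i\in\Xi,\ k_i\le k\le k_{i+1}\}$. This is a maximal chain of $\Xi^t$.

Return
$$
\mathfrak v=\max_{\xi\in\Xi^T}\Big\{f^{C_T}(\xi)-\sum_t\Big(\sum_{j\le\xi_t}\vartheta_{tj}+H_t(\xi_{[t-1]})\Big)\Big\}. \tag{4.1}
$$

The objective in (4.1) is separable, so it is maximized one coordinate at a time. A pass uses $NT+1$ evaluations of $f$ and $O(N^2T^2)$ evaluations of the $W_t$ and $\mathcal R_t$.

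**Theorem 4.1.** *Assume (A) and (S). For any functions $W_t$, the output of Algorithm 1 satisfies*
$$
\mathbb E[\mathfrak v]\ge\mathfrak R(f),\qquad|\mathfrak v-f(0)|\le5L.
$$
*If $|W_t-F_t|\le\delta$ at all points evaluated during a pass, then that pass has*
$$
|\mathfrak v-\mathfrak R(f)|\le12N^2T^2\delta .
$$
*In particular, $\mathfrak v=\mathfrak R(f)$ in every pass when $W_t=F_t$ for all $t$.*

**Proof.** *Validity.* The chain $C_{t-1}$ and the table $\theta_t$ are determined by $\omega_{[t-1]}$. By (3.7), the separable function $\mathbb E[H_t\mid\omega_{[t-1]}]$ equals $-\Gamma_t(\theta_t)$ on $C_{t-1}$, and hence everywhere. Evaluate the objective of (4.1) at $\xi^*$, use $f^{C_T}\ge f$, and take expectations. The result is at least the right side of (3.8).

*Range.* We have $|f^{C_T}-f(0)|\le L$ and $|\sum_{j\le i}\vartheta_{tj}|\le L_t$. The sequences $\sum_j[d_j^k-\vartheta_{tj}]_+$ and $G_t(d^k)$ are nondecreasing in $k$, with values in $[0,2L_t]$ and $[-L_t,L_t]$ respectively. The separable interpolant of a nondecreasing sequence lies between its first and last terms. Thus $|H_t|\le3L_t$, which gives the bound $5L$.

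*Accuracy.* Define the separable functions
$$
\rho_t(\xi,i)=F_t^{C_t}(\xi,i)-F_{t-1}^{C_{t-1}}(\xi)-\sum_{j\le i}\vartheta_{tj}-H_t(\xi).
$$
Telescoping gives $\mathfrak v-\mathfrak R(f)=\max_\xi\sum_t\rho_t(\xi_{[t]})$.

Put $\bar d^k=DF_t(\xi^k,\cdot)$. By Proposition 3.2(ii), $\bar d_j^k$ is nondecreasing in $k$ and lies in $[-L_{tj},L_{tj}]$. Step 1 therefore gives $|d_j^k-\bar d_j^k|\le2\delta$.

At a point $(\xi^k,i)$ of $C_t$, we have $d_j^k\ge\vartheta_{tj}$ for $j\le i$ and $d_j^k\le\vartheta_{tj}$ for $j>i$. Using (2.1) and (3.1), we obtain
$$
\rho_t(\xi^k,i)=\sum_{j\le i}(\bar d_j^k-d_j^k)+G_t(d^k)-G_t(\bar d^k).
$$
Hence $|\rho_t|\le4N\delta$ on $C_t$. Every value of a separable function is its value at $0$ plus some of its $tN$ increments along $C_t$. So $|\rho_t|\le(2tN+1)\,4N\delta\le12N^2T\delta$ everywhere. Summing over $t$ completes the proof. $\square$

**Remark 4.1.** Let $\bar{\mathfrak v}$ be the mean of $S$ independent passes. By Hoeffding's inequality,
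$$
\mathbb P\Big(\mathfrak R(f)\le\bar{\mathfrak v}+10L\sqrt{\ln(1/\beta)/(2S)}\Big)\ge1-\beta. \tag{4.2}
$$
This holds for every sample size, however poor the $W_t$ are. $\square$

### 4.2 A bound based on simulation alone

We now find good tables without approximate value functions. Let
$$Y=\{y\in[0,1]^N:y_1\ge\dots\ge y_N\}.$$
For $y\in Y^t$ and $\tau\in(0,1]$, define $\xi^\tau(y)\in\Xi^t$ by $\xi_s^\tau(y)=\#\{j:y_{sj}\ge\tau\}$. As $\tau$ varies, these points form a chain. The Lovász extension of a function $h$ on $\Xi^t$ is
$$\hat h(y)=\int_0^1h(\xi^\tau(y))\,d\tau.$$

For $y\in Y^T$, complete this chain to a maximal chain $C$ by a fixed rule, and write
$$f^C(\xi)=f(0)+\sum_t\sum_{j\le\xi_t}g_{tj}(y).$$
By (2.2), $\hat f(y')\le f(0)+\langle g(y),y'\rangle$ for all $y'\in Y^T$, with equality at $y'=y$. Thus $\hat f$ is concave, $g(y)$ is a supergradient, and $|g_{tj}(y)|\le L_{tj}$.

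Fix $\varepsilon\in(0,1]$, and put $M=\lceil6/\varepsilon\rceil$ and $K=M^2$. Let $\Theta_t$ be the convex set of tables that are constant on the $M$ cells $((l-1)/M,l/M]$ and satisfy $|\theta_j|\le L_{tj}$. At stage $t$, the projections $\Pi$ onto $Y$ and $\Theta_t$ are taken in the norms
$$
\|y\|^2=\sum_jL_{tj}y_j^2,\qquad\|\theta\|^2=\sum_jL_{tj}^{-1}\int_0^1\theta_j^2.
$$
Both are isotonic regressions with bounds.

**Algorithm 2.** Draw independent uniform vectors $\omega^1,\dots,\omega^K\in(0,1]^T$ and keep them fixed. Define functions $y_t^k(\omega_{[t]})\in Y$ and predictable tables $\theta_t^k\in\Theta_t$, starting from $y^1=0$ and $\theta^1=0$, as follows.

1. Let $\tilde g_t^k$ be block $t$ of $g\big(y^k(\omega_{[t]},\omega^k_{t+1},\dots,\omega_T^k)\big)$, and put
$$
y_t^{k+1}=\Pi_Y\Big[\Big(y_{tj}^k+\frac{\tilde g_{tj}^k-\theta_{tj}^k(\omega_t)}{ML_{tj}}\Big)_j\Big].
$$
2. Let $p$ attain the maximum in (3.3) for $\theta_t^k$, and let $s$ be a subgradient of $G_t$ at $p$. Put
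$$
\theta_t^{k+1}=\Pi_{\Theta_t}\Big[w\mapsto\Big(\theta_{tj}^k(w)-\frac{L_{tj}}M\big(\mathbf 1\{w\le s_j\}-y_{tj}^k(\omega_{[t-1]},w)\big)\Big)_j\Big].
$$

Draw a fresh uniform vector $\omega$ and return
$$
\mathfrak v=\frac{5L}{2M}+\frac1K\sum_{k=1}^K\big(\hat f(y^k(\omega))+P^k\big),\qquad P^k=\sum_t\big(\Gamma_t(\theta_t^k)-\langle\theta_t^k(\omega_t),y_t^k\rangle\big). \tag{4.3}
$$
The iterates are evaluated recursively, only at the arguments needed for (4.3).

**Theorem 4.2.** *Assume (A) and (S). The output of Algorithm 2 satisfies*
$$
\mathfrak R(f)\le\mathbb E[\mathfrak v]\le\mathfrak R(f)+\varepsilon L,\qquad|\mathfrak v-f(0)|\le5L.
$$
*It is computed with $(2T/\varepsilon)^{O(1/\varepsilon^2)}N^{O(1)}$ evaluations and operations. The confidence bound (4.2) applies to it.*

**Proof.** We use the online gradient inequality [20]. If $z^{k+1}=\Pi(z^k-\eta a^k)$ in a Hilbert space, then every $z$ in the convex set satisfies
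$$
\frac1K\sum_k\langle a^k,z^k-z\rangle\le\frac{\|z^1-z\|^2}{2\eta K}+\frac\eta2\max_k\|a^k\|^2. \tag{4.4}
$$
It follows by expanding $\|z^{k+1}-z\|^2\le\|z^k-\eta a^k-z\|^2$ and summing. It holds for each realization, so $z$ may depend on the entire run. Here $\eta=1/M$.

In step 1, points of $Y$ have squared norm at most $L_t$, and the directions have squared norm at most $4L_t$. Hence, for all $y\in Y$,
$$
\frac1K\sum_k\langle\tilde g_t^k-\theta_t^k(\omega_t),\,y-y_t^k\rangle\le\frac{5L_t}{2M}. \tag{4.5}
$$

In step 2, inequality (3.6) with $d=p$ gives an affine minorant of $\Gamma_t$. It is exact at $\theta_t^k$, because $\int_0^{s_j}(p_j-\theta_{tj}^k)\le\int_0^1[p_j-\theta_{tj}^k]_+$. So step 2 is a subgradient step for the function
$$
Q_t^k(\theta)=\Gamma_t(\theta)-\int_0^1\langle\theta(w),y_t^k(\omega_{[t-1]},w)\rangle\,dw.
$$
Both the points of $\Theta_t$ and the directions have squared norm at most $L_t$. Hence, for all $\theta\in\Theta_t$,
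$$
\frac1K\sum_k\big(Q_t^k(\theta_t^k)-Q_t^k(\theta)\big)\le\frac{L_t}M. \tag{4.6}
$$

*Validity.* Put $y_{tj}^*=\mathbf 1\{\xi_t^*\ge j\}$, so that $\hat f(y^*)=f(\xi^*)$. The process $y^*$ does not depend on $\omega^1,\dots,\omega^K$. Apply (3.8) to the tables $\theta^k$, conditionally on these vectors. The supergradient inequality then gives
$$
\mathfrak R(f)\le\mathbb E\big[\hat f(y^k)+P^k\big]+\sum_t\mathbb E\langle g_t(y^k)-\theta_t^k(\omega_t),\,y_t^*-y_t^k\rangle.
$$
Given $\omega^1,\dots,\omega^{k-1}$ and $\omega_{[t]}$, the vector $y_t^*-y_t^k$ is fixed, while $g_t(y^k)$ and $\tilde g_t^k$ have the same law. We may therefore replace the former by the latter. Averaging over $k$ and using (4.5) yields
$$
\mathfrak R(f)\le\frac1K\sum_k\mathbb E\big[\hat f(y^k)+P^k\big]+\frac{5L}{2M}=\mathbb E[\mathfrak v]. \tag{4.7}
$$

*Bias.* Condition on $\omega^1,\dots,\omega^K$, and put $\bar y=K^{-1}\sum_ky^k$. At stage $t$ let $\xi^\tau=\xi^\tau(\bar y_{[t-1]})$ and $d^\tau=DF_t(\xi^\tau,\cdot)$. By Proposition 3.2(ii), the vectors $d^\tau$ form a finite chain with $|d_j^\tau|\le L_{tj}$. Let $\theta_t^\circ$ be the table of Lemma 3.2 for this chain. Round it upward by putting $\theta_t^*(w)=\theta_t^\circ(\lceil Mw\rceil/M)$.

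The table $\theta_t^*$ is predictable, belongs to $\Theta_t$, and dominates $\theta_t^\circ$. By monotonicity, $\int_0^1(\theta_{tj}^*-\theta_{tj}^\circ)\le2L_{tj}/M$. So (3.4) gives $\Gamma_t(\theta_t^*)\le\Gamma_t(\theta_t^\circ)+2L_t/M$. By the definition of the extension,
$$
\hat F_t(\bar y_{[t]})-\langle\theta_t^*(\omega_t),\bar y_t\rangle\le\int_0^1\Big(F_t(\xi^\tau,0)+\sum_j[d_j^\tau-\theta_{tj}^\circ(\omega_t)]_+\Big)d\tau.
$$
Take the expectation over $\omega_t$ and use (3.7). This gives
$$
\mathbb E\big[\hat F_t(\bar y_{[t]})+\Gamma_t(\theta_t^*)-\langle\theta_t^*(\omega_t),\bar y_t\rangle\,\big|\,\omega_{[t-1]}\big]\le\hat F_{t-1}(\bar y_{[t-1]})+\frac{2L_t}M.
$$
These inequalities telescope. Together with concavity of $\hat f$ and (4.6) at $\theta=\theta_t^*$, they give
$$
\begin{aligned}
\frac1K\sum_k\mathbb E\big[\hat f(y^k)+P^k\big]&\le\mathbb E\Big[\hat f(\bar y)+\sum_t\big(\Gamma_t(\theta_t^*)-\langle\theta_t^*(\omega_t),\bar y_t\rangle\big)\Big]+\frac LM\\
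&\le\mathfrak R(f)+\frac{3L}M.
\end{aligned}\tag{4.8}
$$
The bias is thus at most $11L/(2M)\le\varepsilon L$.

*Range and effort.* We have $|\hat f-f(0)|\le L$, and $|P^k|\le2L$ by (3.4). This gives the range.

The iterates depend on $\omega$ only through its cells. Computing iterate $k+1$ at one argument requires iterate $k$ at that argument, at $T$ others for step 1, and at $TM$ others for step 2. The remaining work is polynomial in $N,T,M$, including the supermodular maximizations (3.3). The total is $(1+T+TM)^K$ times a polynomial. $\square$

## 5 Necessity of condition (S)

In this section the same convex risk measure $\mathcal R$ is used at every stage.

**Theorem 5.1.** *Suppose that $\mathcal R$ violates (S). There are $\varepsilon_0,c_0>0$, depending only on $\mathcal R$, for which the following statements hold.*

*(a) For every large $T$ there are bounds $L_{tj}$ and a cost $f_0$ satisfying (A) with the following property. Consider a randomized algorithm that accesses the cost by evaluating it on scenarios and returns $\mathfrak v$. Suppose that*

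* *$\mathbb P(\mathfrak v\ge\mathfrak R(f))\ge2/3$ on every input $f$ satisfying (A) with these bounds;*
* *$\mathbb P(\mathfrak v\le\mathfrak R(f_0)+\varepsilon_0L)\ge2/3$ on the input $f_0$.*

*Then the algorithm makes at least $e^{c_0T}$ evaluations in the worst case.*

*(b) It is NP-hard to estimate $\mathfrak R(f)$ within $\varepsilon_0L$ for explicitly given models that satisfy (A), even if they have no controls and their dynamics and costs are affine in the state.*

In (a), the algorithm may be designed with full knowledge of $f_0$ and its value functions. By averaging a constant number of runs, we see that (a) excludes the conclusions of both Theorem 4.1 and Theorem 4.2. The proof hides a sign vector in a supermodular function, as is done in oracle lower bounds for constrained submodular minimization [16].

**Proof.** *Step 1: stages that select bits.* The function $G$ is not affine. A convex function that is affine in each variable separately is affine. So there are $Z^\circ$ and $j$ such that $\varphi(a)=\mathcal R(Z^\circ+ae_j)$ is not affine. Shift $Z^\circ$ so that $\varphi(0)=0$.

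Let $\bar p-r$ and $\bar p+r$ be the limiting slopes of $\varphi$ at $-\infty$ and $+\infty$. They lie in $[0,1]$, and $r>0$. The conjugate $\varphi^*$ is nonnegative, finite on $(\bar p-r,\bar p+r)$, and infinite outside the closure of this interval.

A *selecting stage* has cost $Z^\circ(\xi_t)$ and stores the bit $b_t=e_j(\xi_t)$ in the state. Suppose the model starts with such stages, and the nested risk of all remaining costs is a function $B(b)$ of the bits. Backward induction with $\varphi(a)=\max_p\{pa-\varphi^*(p)\}$ gives
$$
\mathfrak R(f)=\max\mathbb E\Big[B(b)-\sum_t\varphi^*(p_t)\Big]. \tag{5.1}
$$
The maximum is over the conditional probabilities $p_t=\mathbb P(b_t=1\mid b_{[t-1]})$ in $[\bar p-r,\bar p+r]$.

Take $\nu$ blocks of $m$ selecting stages. For block $v$ put
$$z_v=\frac1{mr}\sum_{t\in v}(b_t-\bar p)\in[-1/r,1/r].$$
Suppose $B=cm^2\Phi(z)$, where $c>0$ and the partial derivatives of $\Phi$ are bounded by $3/r$ on $[-1/r,1/r]^\nu$. We claim that for every $\gamma>0$ there is an $m$, independent of $\nu$ and $\Phi$, such that
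$$
\Big|\frac{\mathfrak R(f)}{cm^2}-\max_{[-1,1]^\nu}\Phi\Big|\le\gamma\nu. \tag{5.2}
$$

For any choice in (5.1), the number $w_v=(mr)^{-1}\sum_{t\in v}(p_t-\bar p)$ lies in $[-1,1]$. Orthogonality of martingale increments gives $\mathbb E|z_v-w_v|\le1/(2r\sqrt m)$. Since $\varphi^*\ge0$, the upper bound in (5.2) follows for large $m$.

For the lower bound, let $w^*$ maximize $\Phi$ on the cube, and use $p_t=\bar p+(1-\eta)rw_v^*$ in block $v$. Let $C_\eta$ be the maximum of $\varphi^*(p)$ over $|p-\bar p|\le(1-\eta)r$. The loss per block is at most
$$
\frac{3\eta}r+\frac3{2r^2\sqrt m}+\frac{C_\eta}{cm}.
$$
Choosing first $\eta$ and then $m$ proves (5.2).

*Step 2: stages that create a negative interaction.* Since (S) fails, there are $Z\in\mathbb R^\Xi$ and nondecreasing $X,X'\in\mathbb R^\Xi$ with
$$
J:=\mathcal R(Z+X)+\mathcal R(Z+X')-\mathcal R(Z)-\mathcal R(Z+X+X')>0.
$$
For bits $b,b'$, the value $\mathcal R(Z+bX+b'X')$ equals $-Jbb'$ plus an affine function of $(b,b')$. A *linking stage* for these bits has cost
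$$Z(\xi_t)+bX(\xi_t)+b'X'(\xi_t)+\lambda(b,b'),$$
where the affine function $\lambda$ is chosen so that the risk of this cost is $-J(b-\bar p)(b'-\bar p)$. The cost itself is supermodular in the scenario. Its only nonseparable terms are products of nondecreasing functions of two different coordinates.

All linking stages are placed after the selecting stages. The outcome of a linking stage affects only its own cost, so their risks add. To *link* blocks $v$ and $v'$, use one linking stage for each of the $m^2$ pairs of their bits. This contributes $-cm^2z_vz_{v'}$ to $B$, with $c=Jr^2$.

*Step 3: proof of (a).* Take $n$ linked pairs of blocks, with variables $z_v,z_v'$. For $\sigma\in\{-1,1\}^n$, and also for $\sigma=0$, add the final cost $cm^2\Psi_\sigma$, where
$$
\Psi_\sigma=\frac1{4n}\Big(\sum_v(z_v+z_v')\Big)^2+\frac1{4n}\big[\langle\sigma,z\rangle-n/2\big]_+^2.
$$
Call the total cost $f_\sigma$. The derivative of $[\cdot]_+^2$ is 2-Lipschitz. So for any two coordinate directions, equal or not, the second difference of the first term dominates the absolute second difference of the second. Therefore $f_\sigma$ is supermodular.

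Here $\Phi_\sigma=\Psi_\sigma-\sum_vz_vz_v'$, and its partial derivatives obey the bound $3/r$. On $[-1,1]^{2n}$, the Cauchy–Schwarz inequality gives
$$\Phi_0\le\tfrac14\sum_v(z_v-z_v')^2\le n.$$
For $\sigma\ne0$ we have $\Phi_\sigma(\sigma,-\sigma)=n+n/16$. Applying (5.2) with $\nu=2n$ and $\gamma=1/128$, we obtain
$$
\mathfrak R(f_\sigma)-\mathfrak R(f_0)\ge cm^2n/32. \tag{5.3}
$$

Take $n=\lfloor T/(2m+m^2)\rfloor$ and fill the horizon with stages of zero cost. The number $m$ depends only on $\mathcal R$, so all $L_{tj}$ can be taken equal to one constant depending only on $\mathcal R$. Thus the right side of (5.3) exceeds $\varepsilon_0L$ for a suitable $\varepsilon_0$.

Now let $\sigma$ be uniform on $\{-1,1\}^n$. For a fixed scenario $\xi$, Hoeffding's inequality gives
$$
\mathbb P\big(f_\sigma(\xi)\ne f_0(\xi)\big)=\mathbb P(\langle\sigma,z\rangle>n/2)\le e^{-nr^2/8}.
$$
Run an algorithm with at most $Q$ evaluations on $f_0$ and on $f_\sigma$, using the same random numbers. The two runs agree with probability at least $1-Qe^{-nr^2/8}$. On $f_0$ the output is at most $\mathfrak R(f_0)+\varepsilon_0L$ with probability at least $2/3$. On $f_\sigma$ this happens with probability at most $1/3$, by (5.3). Hence $Q\ge e^{nr^2/8}/3$.

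*Step 4: proof of (b).* There is $\gamma_0>0$ such that estimating the maximum cut of a cubic graph on $\nu$ vertices within $\gamma_0\nu$ is NP-hard [4]. Use one block per vertex, and link the blocks along the edge set $E$. Then $\Phi=-\sum_{\{v,v'\}\in E}z_vz_{v'}$, and its maximum on the cube is twice the maximum cut minus $|E|$.

Apply (5.2) with $\gamma=\gamma_0/2$. Since $T$ and $L$ are $O(\nu)$, an estimate of $\mathfrak R(f)$ within $\varepsilon_0L$ determines the maximum cut within $\gamma_0\nu/2$, provided that $\varepsilon_0$ is small enough. The model uses finitely many real coefficients, which depend only on $\mathcal R$. Round them to rationals, keeping $X$ and $X'$ nondecreasing. This preserves (A) and changes $f$ by an arbitrarily small multiple of $T$. $\square$

**Remark 5.1.** The restriction on the policy cannot be dropped, even under (S). Let $\mathcal R$ be any nonlinear convex risk measure, so that Step 1 applies. Replace each linking stage by a stage with control $u\in[0,1]$ and cost $|u-b|+|u-b'|+\lambda(b,b')$. For fixed controls the total cost is separable in the scenario. The optimal feedback control, however, yields $|b-b'|=b+b'-2bb'$, and Step 4 applies with $J=2$. Hence, for general convex SOC problems, estimating the optimal value within a small constant per stage is NP-hard. The same holds for the value of a given policy. $\square$

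## 6 Concluding remarks

For policies with supermodular costs, condition (S) decides whether statistical upper bounds on nested risk can be made arbitrarily tight at polynomial cost. For law invariant convex risk measures on equally likely outcomes, this condition is submodularity of the risk measure.

The outcomes of each stage must be totally ordered, as in a one-factor model. General vector-valued inflows are not covered, and a policy produced by SDDP need not satisfy (A). Algorithm 1 is cheap, but its tightness depends on the approximations supplied to it. Algorithm 2 needs none, but its exponent makes it mainly a complexity result. We have not tested either algorithm numerically.

## 7 Appendix: optimization over a family of policies

Consider policies indexed by $\kappa$ in a compact convex set $\mathcal K$ of Euclidean diameter $\Delta$, onto which we can project. The production plans of Example 2.1 are one such family. Suppose that all costs $f_\kappa$ satisfy (A) with the same $L_{tj}$. Suppose also that $f_\kappa(\xi)$ is convex in $\kappa$, with computable subgradients of norm at most $H$.

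**Proposition 7.1.** *Under these assumptions and (S), $\lceil(\Delta H/(\varepsilon L))^2\rceil$ runs of Algorithm 2 produce $\bar\kappa\in\mathcal K$ with*
$$
\mathbb E[\mathfrak R(f_{\bar\kappa})]\le\min_{\kappa\in\mathcal K}\mathfrak R(f_\kappa)+2\varepsilon L.
$$

**Proof.** Run Algorithm 2 on $f_\kappa$. Put $\hat\xi=\xi^\tau(y^k(\omega))$, with $k$ and $\tau$ uniform and independent. Inequality (4.7) holds for $f_\kappa$. The proof of (4.8) uses only (4.6) and the nonanticipativity of the iterates. So (4.8) holds, with the same iterates, for every $f_{\kappa'}$. Subtracting the two inequalities gives
$$
\mathfrak R(f_\kappa)-\mathfrak R(f_{\kappa'})\le\mathbb E\big[f_\kappa(\hat\xi)-f_{\kappa'}(\hat\xi)\big]+\varepsilon L\le\mathbb E\langle\nabla_\kappa f_\kappa(\hat\xi),\kappa-\kappa'\rangle+\varepsilon L.
$$
Make $S$ projected steps along the directions $-\nabla_\kappa f_\kappa(\hat\xi)$, with a fresh run at each step and step size $\Delta/(H\sqrt S)$. By (4.4), the average expected suboptimality of the iterates is at most $\Delta H/\sqrt S+\varepsilon L$. The function $\kappa\mapsto\mathfrak R(f_\kappa)$ is convex, so the mean $\bar\kappa$ of the iterates satisfies the same bound. $\square$
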